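# A counting proof of the optimal repair order in a system with independent component failures

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that works only when all its components work is repaired by replacing components one at a time until it works again. [Srinivas, 1995] showed that if failures are independent, the expected cost is minimized by taking components in increasing order of $c_i(1-p_i)/p_i$, where $c_i$ is the replacement cost and $p_i$ the failure probability. We give a simpler proof by counting the components that are *not* replaced. The expected saving has one term for each nonempty set of components, and the sorted order maximizes all the terms at once. The proof uses no interchanges, induction or conditional probabilities. We then recover the extensions to inspection and to hierarchies, including the linear time algorithm for hierarchies with bounded branching and independent leaf failures.

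## 1 INTRODUCTION

A technician who cannot see which parts of a system have failed must decide in what order to replace them. A poor order wastes money on parts that were working. [Srinivas, 1995] solves this problem when components fail independently and any one failure disables the system. His main result is that a single sort finds the best order. He then uses it to plan repairs in hierarchical systems whose components can also be inspected.

His proof, like the classical proofs of equivalent sequencing rules, calculates the effect of exchanging two neighbors in the order. We replace that calculation with an observation. A component escapes replacement exactly when it comes after every broken component. Adding it to the broken components therefore gives a set in which it comes last, and every nonempty set arises once in this way. Under independence, the saving attached to a set is the probability of that set times the ratio $c_i(1-p_i)/p_i$ of its last member. Sorting puts the largest ratio last in every set, which proves the result.

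The next section defines the problem and carries out the count. Section 3 reads off a condition for global optimality, and Section 4 applies it to independent faults. Sections 5 and 6 add inspection and hierarchy. We close by comparing the argument with earlier ones. None of our proofs relies on a cited result.

## 2 THE REPAIR PROBLEM

The system has components $1,\ldots,n$. Replacing component $i$ costs $c_i\ge 0$ and leaves it working. Let $C=\sum_i c_i$.

A *world* is the set $A$ of components that are initially broken, and $P(A)$ is its probability. For now $P$ is arbitrary. We write $A+i$ and $A-i$ for the sets obtained by adding and removing $i$.

The system works iff no component is broken, and its status can be observed for free. A *strategy* $T$ is an order of the components. We replace components in this order and stop as soon as the system works, which may be at the outset. We seek a strategy of least expected cost $EC(T)$. Running times count arithmetic operations and comparisons.

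### 2.1 AN EXPRESSION FOR THE SAVING

Fix $T$. Call a component *spared* if we stop before reaching it. In world $A$, component $i$ is spared iff it comes strictly after every member of $A$. Each such pair $(A,i)$ saves $c_iP(A)$ in expectation, compared with replacing everything.

Let $\ell(B)$ be the member of a nonempty set $B$ that comes last in $T$. A pair $(A,i)$ as above gives the set $B=A+i$, with $\ell(B)=i$. Conversely, each nonempty $B$ comes from exactly one such pair, obtained by splitting off its last member. Hence

$$EC(T)=C-\sum_{B\neq\emptyset}c_{\ell(B)}\,P\bigl(B-\ell(B)\bigr).\tag{1}$$

## 3 A CONDITION FOR GLOBAL OPTIMALITY

A strategy affects the term for $B$ in Equation 1 only by deciding which member of $B$ is last. So $T$ is globally optimal if it makes the best choice in every term:

$$\ell(B)\ \text{ maximizes }\ c_i\,P(B-i)\ \text{ over } i\in B,\quad\text{for every nonempty } B.\tag{2}$$

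### 3.1 A FIRST CHECK: ONE FAULT

Suppose that exactly one component is broken, with $P(\{i\})=p_i>0$. Only sets with two members contribute to Equation 1. For $B=\{i,j\}$ with $i$ before $j$, Condition 2 reads $c_ip_j\le c_jp_i$. Increasing order of $c_i/p_i$ is therefore optimal. This is the rule of [Kalagnanam & Henrion, 1988].

## 4 INDEPENDENT FAILURES

Now let the components fail independently with probabilities $p_i>0$. Put $q_i=1-p_i$ and

$$r_i=c_i\,q_i/p_i .$$

For $i\in B$, the product that gives $P(B-i)$ is the product that gives $P(B)$, with the factor $p_i$ changed to $q_i$. Thus $c_iP(B-i)=r_iP(B)$, and Equation 1 becomes

$$EC(T)=C-\sum_{B\ne\emptyset}P(B)\,r_{\ell(B)}.\tag{3}$$

If $T$ lists the components in nondecreasing order of $r_i$, the last member of every set has the largest ratio in that set. So $T$ is optimal.

To allow $p_i=0$, give such components the ratio $r_i=\infty$. The sorted order puts them at the end, where they are almost surely spared. Deleting them from any other strategy cannot raise its expected cost, since it does not change which of the remaining components are reached. We have proved the main result.

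**Theorem 1** [Srinivas, 1995]. *If components fail independently, every strategy that takes them in nondecreasing order of $r_i$ is optimal. An optimal strategy can thus be found in $O(n\log n)$ time.*

Equation 3 also gives the converse when all $p_i>0$. Suppose $i$ precedes $j$ and $r_i>r_j$. Let $B$ consist of $i$, $j$ and any components that are certain to fail, whose ratios are $0$. Then $P(B)>0$ and $r_{\ell(B)}<r_i$, so the strategy is strictly worse than a sorted one.

The cost of a given order is also easy to compute. Number the components in that order. Component $j$ is spared iff $j,\ldots,n$ all work, so

$$EC(T)=\sum_{j=1}^n c_j\,(1-q_jq_{j+1}\cdots q_n).\tag{4}$$

One pass from right to left evaluates this in $O(n)$ time.

## 5 ADDING INSPECTION

We keep the independence assumption. A strategy now consists of an order $T$ and a set $I$ of components to inspect. On reaching $i\in I$, we pay $d_i\ge0$ to learn its state. If it is broken, we repair it at a further cost $H_i$. On reaching $i\notin I$, we replace it as before.

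Let $a_i$ be the charge for reaching $i$, so $a_i=d_i$ for $i\in I$ and $a_i=c_i$ otherwise. Let $F_I(T)$ be the expected cost of $T$ in the problem of Section 2 with costs $a_i$.

Every component we reach is left working, so the same components are spared as before. Every broken component is reached, so $H_i$ is paid exactly when $i$ belongs to $I$ and is broken. Hence

$$EC(T,I)=F_I(T)+\sum_{i\in I}p_iH_i.\tag{5}$$

The sum does not involve $T$. By Theorem 1, a best order for $I$ is the order $T_I$ obtained by sorting on $a_iq_i/p_i$, again read as $\infty$ when $p_i=0$.

### 5.1 CHOOSING WHAT TO INSPECT

It remains to try all $2^n$ sets $I$. Sort the $2n$ numbers $c_iq_i/p_i$ and $d_iq_i/p_i$ once. For each $I$, one scan of this list gives $T_I$, and Equations 4 and 5 give its cost. We thus find an optimal pair $(T,I)$ in $O(n2^n)$ time.

### 5.2 WHEN THE SYSTEM IS KNOWN TO BE FAULTY

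Nothing is paid if the system initially works. Conditioning on a faulty system therefore divides every expected cost by the same number $1-\prod_iq_i$, assumed positive. The optimal strategies do not change.

## 6 HIERARCHICAL SYSTEMS

We use the model of [Srinivas, 1995]. The components are the nodes of a rooted tree, whose root is the whole system. The leaves fail independently, and an internal node is broken iff at least one of its children is. Each node $v$ has a replacement cost $c_v\ge0$ and an inspection cost $d_v\ge0$. Let $p_v$ be its failure probability.

A *plan* for $v$ is run when $v$ has been found broken. It takes one of two forms:

- Replace $v$. This is the only plan for a leaf.
- Follow a strategy $(T,I)$ on the children of $v$, observing the status of $v$ after each step and stopping when $v$ works. Each child $i\in I$ has its own plan $\pi_i$, which is run if inspection finds $i$ broken.

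A plan is optimal if it has least expected cost given that $v$ is broken.

### 6.1 FINDING AN OPTIMAL PLAN

For a plan $\pi$ for $v$, let $W(\pi)$ be its unconditional expected cost, counting zero when $v$ initially works. This is $p_v$ times its conditional expected cost, so it suffices to minimize $W$. (If $p_v=0$, the plan is almost surely never run and any plan will do.) Call the minimum $W_v$. Replacement gives $W(\pi)=p_vc_v$, so $W_v=p_vc_v$ at a leaf.

Consider a plan of the second form. Work on one child does not affect its siblings, and every broken child is reached. So for $i\in I$, the plan $\pi_i$ is run exactly when $i$ is initially broken, and it contributes $W(\pi_i)$ whatever the order. As in Equation 5,

$$W(\pi)=F_I(T)+\sum_{i\in I}W(\pi_i).$$

For fixed $I$, the order and the plans $\pi_i$ occur in separate terms and can be optimized separately. The children have disjoint sets of leaves, so they fail independently and Theorem 1 applies to the first term. Therefore

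$$W_v=\min\Bigl\{\,p_vc_v,\ \ \min_I\Bigl[F_I(T_I)+\sum_{i\in I}W_i\Bigr]\Bigr\}.\tag{6}$$

We work upward from the leaves. At each internal node we compute $p_v=1-\prod_i(1-p_i)$ over its children, evaluate Equation 6 and record a minimizing choice. By Section 5.1, a node with at most $k$ children takes $O(k2^k)$ time. The recorded choices form an optimal plan for the root.

**Theorem 2.** *In a hierarchy with $N$ nodes, independent leaf failures and at most $k$ children per node, an optimal plan of the form defined above can be computed in $O(Nk2^k)$ time.*

If every internal node has at least two children, then $N$ is less than twice the number of leaves. For fixed $k$ this is the linear time result of [Srinivas, 1995]. The algorithm is his, except that sorting once per node removes a factor $\log k$.

## 7 DISCUSSION

Theorem 1 has older equivalents. Read the order backwards and treat $c_i$ as a prize for a question answered correctly with probability $q_i$. The saving in Equation 4 is then the expected prize total in a quiz that ends at the first wrong answer. The ratio rule for this problem, and for the related problem of sequential testing, goes back to [Mitten, 1960] and [Kadane, 1969]. [Yao *et al*, 2026] give a recent account. We know of three approaches to proving such rules.

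The standard approach, and the simplest of the three, is adjacent interchange. [Srinivas, 1995] uses it, and Theorem 1 of [Lidbetter, 2020] gives a compact general version. One first derives a formula for the cost by position. One then subtracts the costs of two neighboring orders and factors the difference. Finally one passes from neighboring orders to all orders, allowing for ties. In our proof the formula itself finishes the argument. Equation 3 compares the sorted order with every rival directly, so the second and third steps are not needed. It also displays the optimal saving as the expected largest ratio among the broken components, taken as zero if there are none.

The second approach is polyhedral. [Agnetis *et al*, 2009] write the equivalent scheduling objective as a sum of ratios weighted by probabilities of first failure. This is the sum in Equation 3 with its terms grouped by $\ell(B)$, and it is the closest precedent for that equation. They identify the weight vectors with vertices of a polymatroid, over which the greedy algorithm is optimal. Leaving the terms ungrouped makes this machinery unnecessary. [Agnetis *et al*, 2025] take the ratio rule as known and identify the value of the sorted order with the expected maximum in the college selection problem of [Chade & Smith, 2006]. The expression for the optimal value is therefore not new.

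The third approach rewrites an expected payoff so that an index rule wins outcome by outcome. [Weber, 1992] does this for the Gittins index, and [Kleinberg *et al*, 2016] do it for Pandora's box. Our proof owes its outlook to these arguments. Their rewriting uses independence to amortize costs, whereas Equation 1 is a bijection that holds for every distribution.

Two special cases of Equation 1 are also familiar. With one fault, it is the usual pairwise formula for weighted completion time, which yields the rule of [Smith, 1956]. With a fixed number of faults and $P(A)$ proportional to $\prod_{i\in A}c_i$, it shows that all orders cost the same, a result of [Lidbetter, 2013]. Our contribution is the general count and its use as a complete proof of the repair rule. We have not seen this proof elsewhere.

### 7.1 CORRELATED FAILURES

The count also recovers the local condition that [Srinivas, 1995] derives for arbitrary $P$. Suppose $i$ immediately precedes $j$. Exchanging them changes $\ell(B)$ only when $B=D+i+j$, where $D$ is a set of components preceding both. By Equation 1, the original order is at least as good iff

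$$c_i\sum_DP(D+j)\ \le\ c_j\sum_DP(D+i).$$

This is Equation 5 of that paper.

For some correlated distributions the count gives a global optimum. Suppose that $P(A)=f(|A|)\prod_{i\in A}w_i$, with $f\ge0$ and all $w_i>0$. Then

$$c_iP(B-i)=\frac{c_i}{w_i}\cdot f(|B|-1)\prod_{j\in B}w_j ,$$

so sorting on $c_i/w_i$ satisfies Condition 2. In particular, take independent failures with $0<p_i<1$ and put $w_i=p_i/q_i$. The order of Theorem 1 then remains optimal after conditioning on any event of positive probability that depends only on the number of faults.

For general $P$, Condition 2 is a sufficient condition, and we do not claim that some strategy always meets it.
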